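\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{Delay versus Stickiness Violation Trade-offs\\ with General Flow Durations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang and Borst described the trade-off between packet delay and flow stickiness in a system of $n$ servers through the mean-field fixed points of several threshold schemes. They took flow durations to be exponential, and assumed that the fixed points describe the steady state.

We consider Poisson arrivals, a fixed load per server, and i.i.d.\ durations with an arbitrary distribution of finite mean. We prove that the stationary load distribution under their pull-based scheme converges to their fixed point as $n\to\infty$. The error bound depends on the duration distribution only through its tail. We then construct a hash-based scheme that asymptotically attains, for every such distribution, the trade-off they computed for transfers to the least-loaded server. This trade-off is optimal in the worst case: with exponential durations, and with each transfer counted as a violation, no non-anticipating hash-based scheme that keeps all flows does better for any convex cost of the server load.
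\end{abstract}

\section{Introduction}

A data center load balancer is expected to keep the packets of a flow on one server, a property known as stickiness. Hashing each flow to a random server provides stickiness at little cost, but leaves some servers with many more flows than others, and packets at those servers suffer long delays. The dispatcher can reduce the imbalance by using load information when it places a flow, or by moving some flows away from their hashed servers.

Liang and Borst~\cite{LB} quantified both options for threshold schemes. Their Theorem~2 states that pull-based assignment with thresholds $l\le\rho<h$, where $\rho$ is the load per server, has as its mean-field fixed point a Poisson law truncated to $\{l,\dots,h\}$. Their Theorems~3 and~4 give the fixed points of two transfer schemes, and hence two trade-off curves. These results concern exponential durations. An extension to phase-type durations is asserted, and the interchange of the many-server and steady-state limits is assumed. The curves are compared with each other numerically, without a lower bound over all schemes.

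Several rigorous results have since been obtained for exponential durations. Goldsztajn et al.~\cite{GBLMW} treat the case $h=l+1$. Horv\'ath, Scully and Van Houdt~\cite{HSV} study a single threshold for resource-sharing servers. They prove convergence of the stationary laws when the fixed point is unique, and report simulations suggesting insensitivity to the job size distribution. Cuesta et al.~\cite{CJPB} prove convergence of the stationary laws for loss systems with a bounded number of random retrials.

Less is known for other durations. For Coxian durations, Goldsztajn, Borst and van Leeuwaarden~\cite{GBL} show that an adaptive version of the two-threshold scheme confines almost all loads between the thresholds. This does not determine the load distribution when $h>l+1$. Vasantam, Mukhopadhyay and Mazumdar~\cite{VMM} show that the mean-field fixed point of power-of-$d$ loss systems is insensitive, which by itself does not give convergence of the stationary laws. Policies that are insensitive for every $n$ exist~\cite{BJP}, but they rest on an exact balance property that the threshold schemes generally lack.

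This paper strengthens the fixed-point theorems of~\cite{LB} in three ways. Throughout, arrivals are Poisson and $\rho$ is fixed.
\begin{itemize}
\item Theorem~2 of~\cite{LB} becomes a limit theorem for the stationary $n$-server system, with an error bound, for \emph{every duration distribution with finite mean} (Theorem~\ref{thm:main}). Deterministic and heavy-tailed durations are included.
\item For every such distribution, the load distribution and violation probability in Theorem~4 of~\cite{LB} are attained in the limit by a scheme that knows $\rho$ but not the distribution (Theorems~\ref{thm:region} and~\ref{thm:opt}).
\item For exponential durations we give a matching lower bound on the number of transfers, valid for every $n$ and every non-anticipating hash-based scheme. We also find the load distribution that minimizes all convex costs for a given transfer budget (Theorems~\ref{thm:region} and~\ref{thm:opt}).
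\end{itemize}
The second item uses a new scheme. We do not prove insensitivity for the transfer schemes of~\cite{LB} themselves, apart from their Scheme~(IV) with $l=0$.

The proof does not use mean-field equations. We link departing flows to arriving flows so that the system nearly becomes a Gibbs sampler, whose invariant law is the same for every update schedule. Explaining insensitivity through a closed system of renewing jobs is a classical idea~\cite{Zachary}. We also borrow the comparison with a reversible process from the theory of hydrodynamic limits~\cite{KOV}, and the forward and backward martingale decomposition of Lyons and Zheng~\cite{LZ}.

Section~\ref{sec:prelim} sets out the model, and Section~\ref{sec:flow} states an approximate balance equation for a class of weighted schemes. Sections~\ref{sec:perfect} and~\ref{sec:violation} apply it to schemes without and with stickiness violation. Section~\ref{sec:conc} concludes, and the Appendix proves the balance equation.

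\section{Preliminaries}\label{sec:prelim}

\subsection{Model Description}

There are $n$ servers. Flows arrive as a Poisson process of rate $n\rho$, with $\rho>0$. Their durations are independent copies of a random variable $V>0$, and are neither affected by the server nor known to the dispatcher. We choose the time unit so that $\E V=1$, and put
\[
\gamma(s)=\E(V-s)^+ .
\]
Thus $\gamma(s)\to0$ as $s\to\infty$.

Let $Q_i(t)$ be the number of flows at server $i$, also called its load. Let $P_k(t)$ be the fraction of servers with load $k$. We write $P=(P_k)_{k\ge0}$ for this random vector in stationarity, and $p=\E P$.

We keep the scheme numbers of~\cite{LB}.
\begin{itemize}
\item Scheme~(II) sends a flow to a uniformly chosen server with load below $l$. If there is none, it chooses uniformly among servers with load below $h$, and failing that among all servers.
\item Scheme~(IV) hashes a flow to a uniformly chosen server. If that server has load $h$, the flow is diverted to a uniformly chosen server with load below $l$, or failing that below $h$. If there is none, the flow is discarded.
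\item Scheme~(V) diverts such a flow to a least-loaded server instead.
\end{itemize}

\subsection{Performance Metrics}

\subsubsection{Stickiness violation}
A scheme is \emph{hash-based} if each flow is first sent to an independent, uniformly chosen server. The flow may then be transferred or discarded, at once or later. We let $\epsilon$ be the mean number of transfers and discards per flow. If no flow is affected more than once, this is the violation probability of~\cite{LB}. A flow that is moved twice counts twice here, but only once in~\cite{LB}. A scheme is \emph{non-anticipating} if it has no information about future arrivals, hash values or completions.

\subsubsection{Packet-level performance}
If $G(k)$ measures the packet delay at a server with load $k$, the metric of~\cite{LB} is
\[
\widetilde G=\frac{\sum_k kG(k)p_k}{\sum_k kp_k}.
\]
When no flows are discarded, the denominator equals $\rho$. The cost $kG(k)$ is convex whenever $G$ is nondecreasing and convex. This covers the delay tail probability used in~\cite{LB}, on the range of loads that do not exceed the server capacity.

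\section{Flow-Level Load Balancing}\label{sec:flow}

All our limit theorems come from one family of assignment rules.

\subsubsection*{Scheme (VI): weighted flow assignment}
Fix integer thresholds $0\le l<h\le\infty$ and weights $w_k\ge1$ for $l\le k<h$. Set $w_k=0$ for all other $k$, and $W=\sum_i w_{Q_i}$. An arriving flow is treated as follows.
\begin{enumerate}
\item If some server has load below $l$, the flow joins such a server. It is called a \emph{refill}.
\item Otherwise, if $W>0$, it joins server $i$ with probability $w_{Q_i}/W$. It is called \emph{regular}.
\item Otherwise all loads are at least $h$, and the flow joins any server or is discarded. It is called \emph{exceptional}.
\end{enumerate}
The choices in cases 1 and 3 may follow any rule based on the current loads and fresh random numbers. Since an $M/G/\infty$ queue with finite mean service time empties infinitely often, the system has a unique stationary version.

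For a constant $\Theta$, define the \emph{defect}
\[
\delta(P)=\sum_{k<l}P_k+\Big|\sum_k kP_k-\rho\Big|
+\min_{0\le\theta\le\Theta}\sum_{k\ge l}\big|(k+1)P_{k+1}-\theta w_kP_k\big| .
\]
With exponential durations, $(k+1)P_{k+1}$ is a completion rate, and the last sum measures the failure of the usual balance equations. With general durations the completion rate depends on the ages of the flows. The same equations nevertheless hold approximately.

\begin{proposition}\label{prop:balance}
Let $l<\rho<h$. There are constants $C$ and $\Theta$, depending only on $\rho,l,h$, with the following property. For all $n\ge3$, all weights with $1\le w_k\le\log n$ for $l\le k<h$, all duration distributions with mean one, and all $s\ge1$, Scheme~(VI) satisfies
\[
\E\min\{1,\delta(P)\}\le C\big(\gamma(s)+s\,n^{-1/40}\big).
\]
\end{proposition}

\begin{proof}
The proof occupies the Appendix.
\end{proof}

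\section{Flow-Level Load Balancing with Perfect Stickiness}\label{sec:perfect}

In this section the weights are bounded and do not depend on $n$. For $\theta\ge0$, let $p^\theta$ be the probability distribution on $\{l,l+1,\dots\}$ with
\[
p^\theta_k\ \propto\ \frac{\theta^{k-l}}{k!}\prod_{j=l}^{k-1}w_j .
\]
Its mean $m(\theta)$ increases continuously and strictly from $l$ to $h$, and $\theta m'(\theta)$ is its variance. For $l\le\rho<h$, let $\sigma$ be the solution of $m(\sigma)=\rho$, and put $p^*=p^\sigma$.

\begin{theorem}\label{thm:main}
Let $l\le\rho<h\le\infty$, and let the weights be fixed and bounded. There is a constant $C$, depending only on $\rho,l,h$ and the weights, such that Scheme~(VI) satisfies
\[
\E\sum_k|P_k-p^*_k|\le C\big(\gamma(s)+s\,n^{-1/40}\big)
\]
for all $n$, all $s\ge1$ and every duration distribution with mean one. In particular, for each such distribution, $P\to p^*$ in probability, and $\widetilde G\to\rho^{-1}\sum_k kG(k)p_k^*$ for bounded $G$.
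\end{theorem}

\begin{proof}
The boundary case $\rho=l$ is treated in Appendix~\ref{ap:apriori}. Let $l<\rho$ and $\bar w=\sup_k w_k$. By enlarging $C$ we may assume $\bar w\le\log n$. In view of Proposition~\ref{prop:balance}, it suffices to show that $\sum_k|P_k-p^*_k|\le C\delta(P)$.

Let $\theta$ attain the minimum in $\delta(P)$, and put $e_k=(k+1)P_{k+1}-\theta w_kP_k$. Solving this recursion gives, for $k\ge l$,
\[
P_k=\frac{P_l}{p_l^\theta}\,p_k^\theta+\sum_{j=l}^{k-1}e_j\,\frac{j!}{k!}\prod_{i=j+1}^{k-1}\theta w_i .
\]
Since $(1+k)j!/k!\le 2/(k-1-j)!$ for $j<k$, we obtain
\[
\sum_{k\ge l}(1+k)\Big|P_k-\frac{P_l}{p^\theta_l}p_k^\theta\Big|\le 2e^{\Theta\bar w}\delta(P).
\]
Comparing total masses gives $|P_l/p_l^\theta-1|\le C\delta(P)$. Hence $\sum_k(1+k)|P_k-p^\theta_k|\le C\delta(P)$, and so $|m(\theta)-\rho|\le C\delta(P)$. As $m$ is strictly increasing and $m'(\sigma)>0$, it follows that $|\theta-\sigma|\le C\delta(P)$. The map $\theta\mapsto p^\theta$ is Lipschitz in $\ell^1$ on bounded intervals, which proves the bound.

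Taking $s=n^{1/80}$ gives $P\to p^*$. Since $\sum_k kp_k\le\rho=\sum_k kp_k^*$, the lemmas of Fatou and Scheff\'e give $\sum_k k|p_k-p_k^*|\to0$, and thus the limit of $\widetilde G$.
\end{proof}

The error is $O(n^{-1/40})$ for bounded durations and $O(n^{-1/80})$ for durations of finite variance. We do not expect these exponents to be sharp.

\begin{corollary}\label{cor:pull}
For $l\le\rho<h$ and every duration distribution with mean one, the stationary load distribution under Scheme~(II) converges to the truncated Poisson law in Theorem~2 of~\cite{LB}. The same holds for Scheme~(IV) with $l=0$, whose violation probability converges to $p_h^*$.
\end{corollary}

\begin{proof}
Both are instances of Scheme~(VI) with unit weights. Under Scheme~(IV) we have $\epsilon=p_h$, because Poisson arrivals see time averages.
\end{proof}

Theorem~\ref{thm:main} also covers badly chosen thresholds. Scheme~(II) is an instance of Scheme~(VI) with thresholds $(0,l)$, which settles the case $\rho<l$. It is also an instance with thresholds $(h,\infty)$, which settles the case $\rho\ge h$.

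\begin{remark}
For $l=0$ and $\rho<h<\infty$, Scheme~(II) can be run by probing servers in random order until one has load below $h$. Outside an event of exponentially small probability, a fixed positive fraction of the servers qualify. The mean number of probes therefore tends to $1/(1-p_h^*)=\sigma/\rho$. The variance of $p^*$ is $\rho-(\sigma-\rho)(h-\rho)>0$, so $\sigma/\rho<1+1/(h-\rho)$.

Thus, for every duration distribution, fewer than two probes per flow on average remove all limiting mass above $\lceil\rho\rceil+1$. By comparison, Theorem~1 of~\cite{LB} gives a doubly exponential tail with $d\ge2$ probes per flow. A similar advantage of sequential probing is reported in~\cite{CJPB} for exponential durations.
\end{remark}

\section{Flow-Level Load Balancing with Stickiness Violation}\label{sec:violation}

For a probability distribution $q$ on the nonnegative integers, define
\[
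r_k(q)=q_k-\frac{(k+1)q_{k+1}}{\rho},\qquad \Psi(q)=\sum_{k\ge0}r_k(q)^+ .
\]
We show that $\Psi(q)$ is the number of transfers per flow needed to maintain $q$. Suppose that $q$ has mean $\rho$ and support $\{a,\dots,b\}$, with $a<b<\infty$.

\subsubsection*{Scheme (VII): random flow assignment with weighted transfer}
Take $l=0$, $h=b$ and
\[
w_k=\log n\quad(k<a),\qquad w_k=\kappa\,\frac{(k+1)q_{k+1}}{q_k}\quad(a\le k<b),
\]
where the constant $\kappa$ makes the latter weights at least one. A flow hashed to server $i$ stays there with probability $\min\{1,nw_{Q_i}/W\}$. Otherwise it is transferred at once to a server $j$, chosen with probability proportional to $(w_{Q_j}/W-1/n)^+$. If $W=0$, the flow stays. The scheme uses only $q$ and the current loads, and moves each flow at most once.

\begin{theorem}\label{thm:region}
\emph{(a)} Let $q$ have mean $\rho$ and support $\{a,\dots,b\}$, with $a<b<\infty$. For every duration distribution with mean one, Scheme~(VII) satisfies $P\to q$ in probability and $\epsilon\to\Psi(q)$ as $n\to\infty$.

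\emph{(b)} With exponential durations, every non-anticipating hash-based scheme in a stationary regime satisfies $\epsilon\ge\Psi(p)$, for every $n$.
\end{theorem}

\begin{proof}
(a) When $W>0$, a flow ends up at server $i$ with probability $w_{Q_i}/W$. Proposition~\ref{prop:balance} therefore applies for large $n$, and $\delta(P)\to0$ in probability. An arrival in such a state is transferred with probability
\begin{equation}\label{eq:transfer}
\sum_k\big(P_k-nw_kP_k/W\big)^+ .
\end{equation}
Arrivals see time averages. It thus suffices to show that, along any deterministic sequence of states with $\delta(P)\to0$, we have $P\to q$ and~\eqref{eq:transfer} tends to $\Psi(q)$.

The terms $k\ge b$ of the defect give $\sum_{k>b}kP_k\to0$. Pass to a subsequence along which $P\to\bar p$ and the minimizers $\theta$ converge to some $\bar\theta$. Then $\bar p$ has mean $\rho$, and $(k+1)\bar p_{k+1}=\bar\theta w_k\bar p_k$ for $k\ge a$. If $\bar\theta=0$, then $\bar p$ has no mass above $a$, contradicting $a<\rho$. So $\bar\theta>0$.

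For $k<a$ we have $\theta P_k\log n\le k+1+o(1)$, so $\bar p_k=0$. Hence $\bar p_k\propto(\kappa\bar\theta)^kq_k$, and equality of the means forces $\bar p=q$. It follows that $\theta w_kP_k\to(k+1)q_{k+1}$ for each $k$. Summing over $k<b$ gives $\theta W/n\to\rho$, so~\eqref{eq:transfer} tends to $\Psi(q)$.

(b) Assume $\epsilon<\infty$. Regard each flow as first joining its hashed server, and each transfer as a removal followed by an insertion. Consider the number of servers with load above $k$. Arrivals increase it at mean rate $n\rho p_k$, completions decrease it at mean rate $n(k+1)p_{k+1}$, and insertions cannot decrease it. By stationarity, removals from servers with load $k+1$ occur at rate at least $n\rho\,r_k(p)^+$. The total removal rate is $n\rho\epsilon$, so summing over $k$ proves the claim.
\end{proof}

\begin{remark}
For the truncated Poisson law $p^*$ of Corollary~\ref{cor:pull}, we have $r_k(p^*)=(1-\sigma/\rho)p_k^*$ for $l\le k<h$. Since the $r_k(p^*)$ sum to zero, $\Psi(p^*)=\max\{p_h^*,\,lp_l^*/\rho\}$, which equals $p_h^*$ only if $\sigma\ge\rho$. The description of Scheme~(IV) in Theorem~3 of~\cite{LB}, with violation probability $p_h^*$, therefore needs this extra condition. For example, when $h=\infty$ that scheme transfers nothing and its loads are Poisson, whatever the value of $l$.
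\end{remark}

We next find the best load distribution for a given budget. Let $f_k=e^{-\rho}\rho^k/k!$ and $f_{-1}=0$. Let $z_0$ be the second largest of the $f_k$, counted with multiplicity. Take either $0<z<z_0$, or $z=f_h$ for an integer $h>\rho$. Write $\{k:f_k>z\}=\{a,\dots,b-1\}$, and set
\[
v_a=\frac{f_a-z}{f_a-f_{a-1}},\qquad v_k=1\quad(a<k<b),\qquad v_b=\frac{f_{b-1}-z}{f_{b-1}-f_b},
\]
with $v_k=0$ otherwise. Finally put $\Lambda=\sum_k v_kf_k$ and $q^z_k=v_kf_k/\Lambda$. Thus $q^z$ is the Poisson law cut off on both sides, with fractional weights at the two ends.

For $z=f_h$ we have $b=h$, $v_h=1$ and $q^z_h=z/\Lambda$. The identity $f_a-f_{a-1}=f_a(\rho-a)/\rho$ then shows that $q^z$ is exactly the fixed point of Scheme~(V) in Theorem~4 of~\cite{LB}.

\begin{theorem}\label{thm:opt}
The law $q^z$ has mean $\rho$, and $\Psi(q^z)=z/\Lambda$. Let $p$ be any probability distribution with mean $\rho$.

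\emph{(a)} If $\Psi(p)\le\Psi(q^z)$, then $\sum_k\phi(k)p_k\ge\sum_k\phi(k)q^z_k$ for every convex $\phi$.

\emph{(b)} If $z=f_h$ with $h>\rho$, then $\Psi(p)\ge q_h^z-C\sum_k(k-h)^+p_k$, where $C$ depends only on $\rho$ and $h$.
\end{theorem}

\begin{proof}
Write $q=q^z$. If $z=f_h$, replace $b$ by $h+1$, keeping $v_{h+1}=0$. Then $b\ge a+2$ in all cases.

We have $r_k(q)=f_k(v_k-v_{k+1})/\Lambda$. The terms with $k\le a$ are nonpositive and sum to $-z/\Lambda$. The terms with $k\ge b-1$ are nonnegative and sum to $z/\Lambda$. All others vanish. Hence $\Psi(q)=z/\Lambda$, and $\sum_k r_k(q)=0$, which says that $q$ has mean $\rho$.

Given a convex $\phi$, set $d_k=0$ unless $a<k<b$, and solve
\begin{equation}\label{eq:dual}
(k+1+\rho)d_k-(k-1)d_{k-1}-\rho d_{k+1}=\rho\,[\phi(k+1)-2\phi(k)+\phi(k-1)],\qquad a<k<b.
\end{equation}
The matrix is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. So the solution exists and is nonnegative. Put $g(k)=\sum_{j\le k}d_j$ and $\bar g=g(b-1)$, and let
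\[
\psi(k)=kg(k-1)/\rho-g(k).
\]
Up to normalization, this is Chen's Poisson operator~\cite{Chen} applied to $g$.

For every $k\ge1$, the left side of~\eqref{eq:dual} is $\rho$ times the second difference of $\psi$ at $k$. It is nonpositive when $k\le a$ or $k\ge b$. Thus $\phi-\psi$ is convex, and it is affine on $\{a,\dots,b\}$, which contains the support of $q$. Since $p$ and $q$ have the same mean,
\[
\sum_k(\phi(k)-\psi(k))(p_k-q_k)\ge0 .
\]
Moreover, $\sum_k\psi(k)p_k=-\sum_k g(k)r_k(p)\ge-\bar g\,\Psi(p)$. Equality holds for $p=q$, because $g(k)=0$ for $k\le a$ and $g(k)=\bar g$ for $k\ge b-1$. Therefore
\[
\sum_k\phi(k)(p_k-q_k)\ge\bar g\,\big(\Psi(q)-\Psi(p)\big).
\]
This proves~(a). For~(b), take $\phi(k)=(k-h)^+$. Then $\sum_k\phi(k)q_k=0$, and $\bar g>0$ because the right side of~\eqref{eq:dual} is positive at $k=h$.
\end{proof}

The number $v_k$ is the length of the part of $[k-1,k]$ on which the linear interpolation of $f$ exceeds $z$. Hence $\Psi(q^z)$ is continuous on $(0,z_0)$, and it tends to $0$ as $z\downarrow0$. As $z\uparrow z_0$, the law $q^z$ tends to the perfectly balanced law on $\{\lfloor\rho\rfloor,\lceil\rho\rceil\}$. The family therefore covers every positive budget smaller than the cost of perfect balance.

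For each such budget, Scheme~(VII) attains $q^z$ in the limit for all duration distributions. With exponential durations, no non-anticipating hash-based scheme that keeps all flows and respects the budget has a smaller convex cost. Likewise, the violation probability computed in~\cite{LB} for Scheme~(V) is the least number of transfers per flow that enforces the cap $h$ asymptotically, in the worst case over duration distributions.

\section{Conclusion}\label{sec:conc}

At a fixed load per server, the truncated Poisson law of Liang and Borst is the limiting steady state of pull-based assignment for all durations with finite mean. Their curve for transfers to the least-loaded server can be attained in the same generality, and it is optimal for exponential durations when every transfer is counted. We leave open the sharp rate in Theorem~\ref{thm:main}, and the insensitivity of Scheme~(V) and of Scheme~(IV) with $l>0$.

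\appendix

We prove Proposition~\ref{prop:balance}. Put
\[
L=\log n,\quad T=n^{1/18},\quad \eta=n^{-1/4},\quad H=l+\lceil L^2\rceil,\quad R=\lceil10TL\rceil,\quad I=[0,T+1].
\]
Constants $c,C>0$ depend only on $\rho,l,h$. We write $\tO(y)$ for a quantity bounded in absolute value by $CL^Cy$. We may assume that $n$ is large, $s\le T$ and $\gamma(s)\le(\rho-l)/(2\rho)$, since otherwise the proposition is trivial.

\subsection{A priori estimates}\label{ap:apriori}

A discarded flow is regarded as active, at no server, until its duration ends. The number $N(t)$ of active flows is then a stationary $M/G/\infty$ queue. It is Poisson with mean $n\rho$, and its departures form a Poisson process of rate $n\rho$. The number $N^{\rm old}(t)$ of active flows of age at least $s$ is Poisson with mean $n\rho\gamma(s)$. Let $D(t)=\sum_i(l-Q_i(t))^+$.

Since $\E\min\{V,T\}\ge1/2$, and $e^{-y}\le1-0.6y$ on $[0,1]$, independent copies $V_j$ of $V$ satisfy
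\begin{equation}\label{eq:chernoff}
\PP\Big\{\sum_{j\le m}\min\{V_j,T\}\le xT\Big\}\le e^{x-0.3m/T}.
\end{equation}

\begin{lemma}\label{lem:apriori}
With probability $1-O(1/n)$, the following hold throughout $I$.
\begin{itemize}
\item[(a)] No exceptional flow is active, $N(t)=n\rho+\tO(\sqrt n)$, and $D(t)=\tO(\sqrt n)$.
\item[(b)] Each interval of length $\eta$ contains at most $Cn\eta$ arrivals and departures.
\item[(c)] All loads are at most $\min\{h,H\}$.
\item[(d)] Each server accepts $\tO(T)$ flows in total.
\end{itemize}
\end{lemma}

\begin{proof}
The expected number of exceptional flows active at some time in $I$ is at most $n\rho(T+2)\PP\{N(0)\ge nh\}$, which is exponentially small.

The processes $N$ and $N^{\rm old}$ change only at arrivals, at departures, or $s$ time units after arrivals. Apply Poisson tail bounds to their values on a grid of mesh $n^{-1/2}$, and to the numbers of these events between grid points. With probability $1-O(1/n)$, this gives~(b), and shows that both processes stay within $2L\sqrt n$ of their means on $[-s,T+1]$.

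At any server, each flow other than the $l$ oldest found at least $l$ flows there on arrival, so it is not a refill. If $D>0$ throughout $[t-s,t]$, all arrivals in $(t-s,t]$ are refills, and hence $\sum_i(Q_i(t)-l)^+\le N^{\rm old}(t)$. Otherwise either $D(t)=0$, or the current period with $D>0$ began at a time $t'\in(t-s,t]$. During such a period $D+N$ does not increase, so $D(t)\le N(t'-)-N(t)$. Thus, for all $t\in I$,
\begin{equation}\label{eq:dichotomy}
\sum_i(Q_i(t)-l)^+\le n\rho\gamma(s)+2L\sqrt n\qquad\text{or}\qquad D(t)\le4L\sqrt n .
\end{equation}
Since $\rho\gamma(s)\le(\rho-l)/2$, the first alternative contradicts $N(t)\ge n\rho-2L\sqrt n$. This proves~(a).

For finite $h$, (c) follows from~(a). For $h=\infty$, a regular flow chooses a given server with probability at most $L/n$. The number of regular flows active at that server at some time in a given unit interval is therefore dominated by a Poisson variable with mean $2\rho L$. All but $l$ of the flows at a server are regular, so a union bound gives~(c).

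Under~(c), the truncated durations $\min\{V,T\}$ of the flows accepted by one server during $I$ sum to at most $H(T+1)+HT\le3HT$. The durations of the successive flows accepted by a server are i.i.d. Hence~\eqref{eq:chernoff} with $m=\lceil20HT\rceil$ gives~(d).
\end{proof}

Because $\rho<h$, we may fix $c>0$ with the following property. Whenever at most $n\rho+\tO(\sqrt n)$ items are placed on at least $n-n/T$ servers, at least $cn$ of those servers hold fewer than $h$ items. In particular, under~(a), every regular arrival in $I$ sees $W\ge cn$. We set $\Theta=2\rho/c$.

\emph{The case $\rho=l$ of Theorem~\ref{thm:main}.} The argument up to~\eqref{eq:dichotomy} used neither $l<\rho$ nor the bound on $\gamma(s)$. When $\rho=l$, the quantities $\sum_i(Q_i-l)^+$ and $D$ differ by $N-nl=\tO(\sqrt n)$. Either alternative in~\eqref{eq:dichotomy} then gives $\sum_i|Q_i-l|\le2n\rho\gamma(s)+\tO(\sqrt n)$, with probability $1-O(1/n)$. Since $p^*$ is the point mass at $l$, the bound follows.

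\subsection{Tokens and nominal epochs}

From time $0$ on, each active flow holds a token. Number the $N_0=N(0)$ initial flows in uniformly random order, and give them tokens $1,\dots,N_0$. The next $D(0)$ tokens wait at the servers, with $(l-Q_i(0))^+$ of them at server $i$. All further tokens are in a pool.

When a flow ends, it releases its token. The token waits at the server if the load is now below $l$, and returns to the pool otherwise. A refill picks up the lowest-numbered token waiting at its server. Any other flow picks up the lowest-numbered token in the pool. Thus server $i$ always holds $\max\{Q_i,l\}$ tokens, and no token numbered above $\max_I(N+D)$ leaves the pool during $I$.

Let $V_{\alpha,j}$, for $\alpha,j\ge1$, be fresh independent copies of $V$. Give duration $V_{\alpha,j}$ to the $j$th flow that picks up token $\alpha$. This preserves the law of the system, because each flow receives an unused entry, selected without looking at any unused entry.

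For $\alpha\le N_0$, let $V_{\alpha,0}$ be the residual duration of the initial flow, and define the \emph{nominal epochs}
\[
t_{\alpha,j}=V_{\alpha,0}+\dots+V_{\alpha,j-1},\qquad j\ge1 .
\]
Given $N_0$, the residual durations are i.i.d.\ with tail $\gamma$. So the nominal epochs of the tokens form independent stationary renewal processes of rate one. Almost surely no two epochs coincide.

Let $\omega$ consist of the past up to time $0$, the token numbering, all the $V_{\alpha,j}$, the arrival times in $I$, and the random numbers used to place refills and exceptional flows. Given $\omega$, the evolution on $I$ is determined by the sequence of servers chosen by regular flows. We call this sequence the \emph{history}. Its conditional probability is the product of the factors $w_{Q_i}/W$ over the regular arrivals.

A token is \emph{idle} when no flow holds it. Token $\alpha$ is \emph{punctual} if $\alpha\le N_0$ and its total idle time in $I$ is less than $\eta$. For $\alpha\le N_0$, the $j$th release and pick-up are later than $t_{\alpha,j}$ by exactly the idle time accumulated so far. For a punctual token and $t_{\alpha,j}\le T$, both therefore occur in $[t_{\alpha,j},t_{\alpha,j}+\eta]$.

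Two distinct tokens numbered at most $N_0$ are \emph{close} if they have nominal epochs in $I$ at distance at most $\eta$. A server is \emph{bad} if, during $I$,
\begin{itemize}
\item[(i)] it holds a token that is not punctual, or
\item[(ii)] a regular flow brings it a token that is close to a token it has already held.
\end{itemize}
All other servers are \emph{good}.

Call $\omega$ \emph{admissible} if $N_0\le2n\rho$ and $V_{\alpha,1}+\dots+V_{\alpha,R}>T+1$ for all $\alpha\le2n\rho$. Each of these tokens then has at most $R$ pick-ups and at most $R$ nominal epochs in $I$. Let $\mathcal E$ be the event that $\omega$ is admissible, properties (a)--(d) of Lemma~\ref{lem:apriori} hold, and at most $n/T$ servers are bad.

\begin{lemma}\label{lem:bad}
$\PP(\mathcal E^c)=\tO(n^{-1/36})$.
\end{lemma}

\begin{proof}
By~\eqref{eq:chernoff}, $\omega$ is admissible with probability $1-O(1/n)$.

Under Lemma~\ref{lem:apriori}(a), only $\tO(\sqrt n)$ tokens numbered above $N_0$ are used, and only $\tO(\sqrt n)$ of the first $N_0$ are idle at any time. Hence $\tO(T\sqrt n/\eta)$ of the tokens used are not punctual. Each visits at most $R+1$ servers, so $\tO(T^2n^{3/4})$ servers are bad of type~(i).

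Let $\nu_\alpha$ be the number of tokens close to $\alpha$, which is a function of $\omega$. Given $N_0$, two tokens are close with probability at most $2\eta(T+1)$. Therefore $\E\sum_\alpha\nu_\alpha\le2\eta(T+1)(n\rho)^2$.

Fix an admissible $\omega$. When a regular flow picks up token $\alpha$, the tokens close to $\alpha$ have visited at most $(R+1)\nu_\alpha$ servers. If $W\ge cn$, the flow joins one of these with conditional probability at most $(R+1)\nu_\alpha L/(cn)$. Sum over the at most $R$ pick-ups of each token, and average over $\omega$. The expected number of such placements with $W\ge cn$ is $\tO(T^3n^{3/4})$.

By Markov's inequality, $\PP(\mathcal E^c)=\tO(T^4n^{-1/4})=\tO(n^{-1/36})$.
\end{proof}

\subsection{Comparison with a Gibbs sampler}

Fix an admissible $\omega$. Let $A$ be a set of servers, and let $J=(J_\alpha)_{\alpha\le N_0}$ have entries in $\{1,\dots,R,\infty\}$. There are $\exp(\tO(n))$ pairs $(A,J)$. We associate a Markov chain with each pair.

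A state $x$ places each token $\alpha\le N_0$ at a server in $A$ or at an extra location $0$. The number $\ell_i(x)$ of tokens at each $i\in A$ must lie between $l$ and $h$, while location $0$ is unconstrained. Pairs with no states are ignored. Define
\[
\pi(x)\ \propto\ \prod_{i\in A}\ \prod_{k=l}^{\ell_i(x)-1}w_k .
\]
Every state satisfies $\pi(x)\ge(L(n+1))^{-N_0}$.

The \emph{schedule} consists of the pairs $(\alpha,j)$ with $j\ge J_\alpha$ and $t_{\alpha,j}\le T$, in increasing order of $t_{\alpha,j}$. It has $U\le N_0R=\tO(nT)$ steps. At step $(\alpha,j)$, the location of $\alpha$ is resampled from $\pi$, conditionally on all other locations. There are two possibilities.
\begin{itemize}
\item If $\alpha$ is at a server holding exactly $l$ tokens, it stays. The step is \emph{forced}.
\item Otherwise the step is \emph{free}. Let $\ell_i^-$ be the token counts with $\alpha$ removed, and let $\widehat W=1+\sum_{i\in A}w_{\ell_i^-}$. The token moves to $i$ with probability $w_{\ell_i^-}/\widehat W$, and to $0$ with probability $1/\widehat W$.
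\end{itemize}
Let $\mu_{A,J}$ be the law of the path $(x_0,\dots,x_U)$ when $x_0$ has law $\pi$.

On $\mathcal E$, the actual system determines a pair and a path, as follows. Let $A$ be the set of good servers. For punctual $\alpha$, let $J_\alpha$ be the least $j$ with $t_{\alpha,j}\le T$ whose release sends $\alpha$ to the pool. If there is no such $j$, or $\alpha$ is not punctual, put $J_\alpha=\infty$. The \emph{shadow path} starts from the token locations at time $0$, and step $(\alpha,j)$ puts $\alpha$ at the server of its $j$th pick-up. Every bad server is replaced by location $0$.

Each entry of a token into a good server, and each exit from one, is recorded in the shadow path if its nominal epoch is at most $T$. It is recorded at most $\eta$ earlier than it really happens. This has two consequences for $t\in[0,T]$.
\begin{itemize}
\item[(S1)] Suppose a good server $i$ has no arrival or departure in $[t,t+\eta]$. Then its shadow count just before and just after nominal time $t$ is $\max\{Q_i(t),l\}$.
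\item[(S2)] Suppose a punctual token has no nominal epoch in $[t-\eta,t+\eta]$. Then its actual location throughout $[t,t+\eta]$ agrees with its shadow location at nominal time $t$.
\end{itemize}

Call a token \emph{original} at server $i$ if it is there at time $0$ and no regular flow brings it to $i$ during $I$.
\begin{itemize}
\item[(S3)] Two close tokens that visit the same good server are both original there.
\end{itemize}
Indeed, suppose one of them is brought by a regular flow. If the other has already visited, the server is bad. If not, the other is brought by a later regular flow, and again the server is bad.

\begin{lemma}\label{lem:compare}
On $\mathcal E$, the shadow path has positive $\mu_{A,J}$-probability, and its server counts are at most $H$. For each admissible $\omega$, and any sets of paths $\mathcal B_{A,J}$ indexed by the pairs,
\[
\PP\{\mathcal E,\ \text{the shadow path lies in }\mathcal B_{A,J}\mid\omega\}
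\le \exp(\tO(n))\,\max_{A',J'}\mu_{A',J'}(\mathcal B_{A',J'}).
\]
\end{lemma}

\begin{proof}
Good servers hold only punctual tokens, so $x_0$ is a state. Consider a step $(\alpha,j)$, and let $t=t_{\alpha,j}$.

\emph{Origin of the step.} A step from location $0$ is free. We claim that a step from a good server $i$ is forced exactly when the token really waits at $i$.

Suppose $\alpha$ is not original at $i$. By (S2) and (S3), the other tokens at $i$ are the same in the shadow state as in the system throughout $[t,t+\eta]$. Both conditions then say that there are $l-1$ such tokens.

Suppose $\alpha$ is original at $i$. Then $j=J_\alpha$, and the token really goes to the pool. By time $t+\eta$, every original token whose exit has nominal epoch at most $t$ has left $i$. By (S2) and (S3), the visitors that are not original are at their shadow locations at that time. So the tokens really at $i$ at time $t+\eta$, of which there are at least $l$, are all at $i$ in the shadow state with $\alpha$ removed. Hence the step is free, and the claim holds.

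\emph{Destination of the step.} At a forced step the token stays in the system too. If a free step ends at a good server $i'$, the claim shows that the pick-up is regular. So $\alpha$ is not original at $i'$. By (S2) and (S3), $\ell^-_{i'}$ equals the load $k$ found by the flow, and $l\le k<\min\{h,H\}$. By induction on the steps, this proves the first assertion.

\emph{Likelihood.} A free step ending at a good server has probability $w_k/\widehat W$ in the sampler, and $w_k/W$ in the system. By (S1) and Lemma~\ref{lem:apriori}(b), $\widehat W\le1+W+CLn\eta$. Since $W\ge cn$, we have $\widehat W/W\le1+CL\eta$. The product of these ratios is at most $\exp(CL\eta U)\le\exp(\tO(n))$.

A step ending at $0$ has sampler probability at least $1/(1+nL)$. There are $\tO(n)$ such steps, because at most $n/T$ servers are bad and each accepts $\tO(T)$ flows. Together with the lower bound on $\pi(x_0)$, this shows that each history in $\mathcal E$ has conditional probability at most $\exp(\tO(n))$ times the $\mu_{A,J}$-probability of its shadow path.

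\emph{Multiplicity.} A history can be rebuilt from $\omega$, the pair $(A,J)$, the shadow path and a short list of servers. To do so, run the system forward. At a regular arrival, the token $\alpha$ and its pick-up number $j$ are known before the server is drawn. If $(\alpha,j)$ is scheduled and the shadow path sends it into $A$, the path gives the server. Otherwise, read the next server from the list.

The list is needed only for flows that join bad servers or arrive after time $T$. By Lemma~\ref{lem:apriori}(b) and~(d), it has $\tO(n)$ entries. So at most $\exp(\tO(n))$ histories in $\mathcal E$ share a pair and a path. Summing over paths and pairs proves the lemma.
\end{proof}

\subsection{Forward and backward concentration}

Consider the blocks of nominal time $((m-1)s,ms]$, for $m=1,\dots,K$, where $K=\lfloor T/s\rfloor$. In each block, a token \emph{enrolls} at its first nominal epoch in that block, whether or not this epoch is scheduled. For a step $u$ in the block, let $\alpha_u$ be its token, and let $\Gamma_u$ be the set of tokens that enrolled earlier in the block.

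Let $n_k(x)$ be the number of $i\in A$ with $\ell_i(x)=k$. For a set $\Gamma$ of tokens, let $Z_k^\Gamma(x)$ be the number of tokens of $\Gamma$ located at servers $i\in A$ with $\ell_i(x)=k+1$.

A \emph{test} for a block is a sequence of functions $(\xi_u)$, indexed by the steps of the block, of one of the forms
\[
\text{(T1) }\ \xi_u=n_k\ind{u\ge u_0},\qquad
\text{(T2) }\ \xi_u=Z_k^{\Gamma_u},\qquad
\text{(T3) }\ \xi_u=Z_k^{\{\alpha_u\}}\ind{\alpha_u\text{ enrolls at }u}.
\]
Here $l\le k\le H$, and $u_0$ is a step of the block. The tests are determined by $\omega$ and $(A,J)$, and each block has at most $n^2$ of them. Moving one token changes any $\xi_u$ by at most $2(H+1)$.

Let $\bar\xi_u$ be the conditional expectation of $\xi_u$ under $\pi$, given the locations of all tokens except $\alpha_u$. Then $\bar\xi_u(x_{u-1})=\bar\xi_u(x_u)$. Let $\Delta_m$ be the maximum, over all tests for block $m$, of the two quantities
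\begin{equation}\label{eq:sums}
\Big|\sum_u(\xi_u-\bar\xi_u)(x_u)\Big|\qquad\text{and}\qquad\Big|\sum_u(\xi_u-\bar\xi_u)(x_{u-1})\Big| .
\end{equation}
Subtracting the two sums shows that every test satisfies
\begin{equation}\label{eq:LZ}
\Big|\sum_u\big(\xi_u(x_u)-\xi_u(x_{u-1})\big)\Big|\le2\Delta_m .
\end{equation}

\begin{lemma}\label{lem:conc}
On $\mathcal E$, outside an event of probability at most $e^{-n}$, the shadow path satisfies $\sum_{m\le K}\Delta_m=\tO(n\sqrt T)$.
\end{lemma}

\begin{proof}
Work first under $\mu_{A,J}$, and fix a test and a sign for each block. The signed terms of the first sum in~\eqref{eq:sums}, taken over all blocks, are martingale differences bounded by $2(H+1)$.

Each update kernel is reversible with respect to $\pi$. The reversed path is therefore the stationary sampler with the reversed schedule. So the signed terms of the second sum, read backward, are also martingale differences with the same bound.

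The Azuma--Hoeffding inequality and a union bound over tests and signs give
\[
\mu_{A,J}\Big\{\sum_m\Delta_m>y\Big\}\le2(2n^2)^K\exp\Big(-\frac{y^2}{32U(H+1)^2}\Big).
\]
Recall that $U=\tO(nT)$ and $K\le T$. Take $y=n\sqrt T\,L^{C'}$ with $C'$ large enough to absorb the factor $\exp(\tO(n))$ in Lemma~\ref{lem:compare}. Apply that lemma and average over $\omega$.
\end{proof}

\subsection{The balance equations}

Work on $\mathcal E$ with the shadow path, and fix a block $m$. Let $\bar x$ be the state at the end of the block, and let $\bar\Gamma$ be the set of tokens enrolled in the block. Put $\bar n_k=n_k(\bar x)$ and $\bar W=1+\sum_k w_k\bar n_k$.

The enrolled set starts empty and grows one token at a time. Telescoping gives, for $l\le k\le H$,
\begin{equation}\label{eq:cohort}
Z_k^{\bar\Gamma}(\bar x)=\sum_u\big[Z_k^{\Gamma_u}(x_u)-Z_k^{\Gamma_u}(x_{u-1})\big]
+\sum_{u:\ \alpha_u\text{ enrolls at }u}Z_k^{\{\alpha_u\}}(x_u)+M_{m,k}.
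\end{equation}
Here $M_{m,k}$ counts the tokens that enroll at an unscheduled epoch while at a good server with shadow count $k+1$. We estimate the three terms in turn.

By~\eqref{eq:LZ} for (T2), the first sum has absolute value at most $2\Delta_m$.

By (T3), the second sum is within $\Delta_m$ of the sum of the corresponding conditional expectations. A forced step contributes zero, since it leaves its token at a server with count $l<k+1$. A free step contributes $w_kn_k^-/\widehat W$, where $n_k^-$ is the number of good servers with count $k$ after the token is removed.

By~\eqref{eq:LZ} for (T1), $|n_j^--\bar n_j|\le2\Delta_m+1$ for all $l\le j\le H$. Also $\widehat W\ge cn$ and $\bar W\ge cn$, by the choice of $c$. Hence
\[
\frac{w_kn_k^-}{\widehat W}=\frac{w_k\bar n_k}{\bar W}+\tO\Big(\frac{\Delta_m+1}{n}\Big).
\]
Let $\theta_m$ be the number of free enrolling steps divided by $\bar W$. This number does not depend on $k$, and $\theta_m\le N_0/(cn)\le\Theta$. The second sum in~\eqref{eq:cohort} equals $\theta_mw_k\bar n_k+\tO(\Delta_m+1)$.

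For the third term, put $M_m=\sum_{k\ge l}M_{m,k}$. We claim that
\begin{equation}\label{eq:mismatch}
\sum_m M_m\le2H^2n .
\end{equation}
Suppose $\alpha$ enrolls at an unscheduled epoch $t=t_{\alpha,j}$ while at a good server $i$. Then $j<J_\alpha$, so $\alpha$ has been at $i$ since time $0$ and really waits there at its $j$th release. At that moment $i$ holds exactly $l$ tokens.

The shadow count at $t$ can differ from $l$ only if another token enters or leaves $i$ with nominal epoch in $[t-\eta,t+\eta]$. By (S3), that token is original at $i$, and the move is its only exit from $i$. Each server has at most $H$ such exits, and each exit is within $\eta$ of at most two blocks. In each block, at most $H$ tokens enroll at $i$ at unscheduled epochs. This proves~\eqref{eq:mismatch}.

Let $Y_m$ be the number of tokens $\alpha\le N_0$ with no nominal epoch in block $m$. By stationarity of the renewal processes, $\E Y_m=n\rho\gamma(s)$. The differences $(k+1)\bar n_{k+1}-Z_k^{\bar\Gamma}(\bar x)$ are nonnegative, and their sum over $k$ is at most $Y_m$. Since all counts are at most $H$, equation~\eqref{eq:cohort} yields
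\[
\sum_{k\ge l}\big|(k+1)\bar n_{k+1}-\theta_mw_k\bar n_k\big|\le Y_m+M_m+\tO(\Delta_m+1).
\]

It remains to return to the actual loads. By (S1) and Lemma~\ref{lem:apriori}, all but $n/T+Cn\eta+\tO(\sqrt n)=\tO(n/T)$ servers $i$ are good and satisfy $\ell_i(\bar x)=Q_i(ms)$. Lemma~\ref{lem:apriori}(a) bounds the first two terms of the defect by $\tO(n^{-1/2})$. Therefore, on $\mathcal E$,
\[
\delta(P(ms))\le\frac{Y_m}{n}+\tO\Big(\frac{M_m+\Delta_m}{n}+\frac1T\Big).
\]
Each $P(ms)$ has the law of $P$. Average over the $K\ge T/(2s)$ blocks and take expectations, using~\eqref{eq:mismatch} and Lemmas~\ref{lem:bad} and~\ref{lem:conc}. This gives
\[
\E\min\{1,\delta(P)\}\le\rho\gamma(s)+\tO\big(sT^{-1/2}\big)+\tO\big(n^{-1/36}\big)
\le C\big(\gamma(s)+s\,n^{-1/40}\big),
\]
which proves Proposition~\ref{prop:balance}.\qed

\end{document}
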